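\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mbox{s.t.}}
\newcommand{\QM}{\mathit{QM}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cheb}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Polynomial Lower Approximations for Nonconvex Programs on Scenario Trees with Regular Constraints and Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study certificates of global optimality for nonconvex multistage stochastic programs with polynomial data and bounded variables on a finite scenario tree. A certificate consists of one polynomial lower approximation for each recourse function, and it is found by a single semidefinite program. Suppose that the constraints satisfy a uniform linear independence condition, which is vacuous for box constraints. Suppose also that the linear costs of all variables, slacks included, are random with bounded densities. We prove that, with probability at least $1-\delta$, the resulting bound equals the global optimal value once the degree reaches a polynomial in the size of the problem, the bounds on the data, and $1/\delta$. The number of stages is unrestricted. If each node carries a fixed number of variables, the semidefinite program has polynomial size, and the global minimizer can be computed to accuracy $\varepsilon$ in time polynomial in the same quantities and $\log(1/\varepsilon)$. Without random costs this class of problems is strongly NP-hard. If the number of stages and the degree of the constraints are also fixed, random right-hand sides can replace the independence condition. Finally, with $r$ scenarios, exactness can require degree at least a constant times $r/\log r$.
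\end{abstract}
{\bf Keywords:} multistage stochastic programs, polynomial optimization, sparse Moment-SOS hierarchy, finite convergence, smoothed analysis

\noindent
{\bf MSC Classification:} 90C23, 90C15, 90C22, 68Q25

\section{Introduction}

Multistage stochastic programs (SPs) model decisions that alternate with observations of random data. When the data are discrete or have been sampled, the possible histories form a finite rooted tree $\mc{T}$, called the scenario tree. We consider programs of the form
\begin{equation}\label{eq:SP}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & f_c(x)\coloneqq \sum\limits_{v\in\mc{T}} f_v(x_{B_v})+c^Tx\\[0.12in]
\st & x\in K\coloneqq\{x\in[-1,1]^n:\ h_j(x)=0\ (j\in[m])\},
\end{array}\right.
\end{equation}
and denote the optimal value by $f^*$. Each node $v$ carries a set $B_v\subseteq[n]$ of at most $w$ variables. The nodes that carry any given variable form a nonempty connected subtree. The cost $f_v$, which includes the probability of $v$, is a polynomial in $x_{B_v}$. The constraints are partitioned into sets $J_v$, and $h_j$ is a polynomial in $x_{B_v}$ for $j\in J_v$. Inequalities are written with slack variables (see Remark~\ref{rem:slack}). A two-stage SP with $r$ scenarios corresponds to a root with $r$ children. More generally, \eqref{eq:SP} covers polynomial optimization over a box with a tree decomposition of width less than $w$.

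The variables $S_v\coloneqq B_v\cap B_{\mathrm{parent}(v)}$ form the state that $v$ inherits, and $S_o\coloneqq\emptyset$ at the root $o$. The other variables in $B_v$ are decided at $v$. Put $f_{c,v}\coloneqq f_v+\sum_{i\in B_v\setminus S_v}c_ix_i$, and let $\ch(v)$ be the set of children of $v$. The \emph{recourse functions} are
\begin{equation}\label{eq:recourse}
\left\{\begin{array}{rl}
Q_v(x_{S_v})\coloneqq\min\limits_{x_{B_v\setminus S_v}} & f_{c,v}(x_{B_v})+\sum\limits_{u\in\ch(v)}Q_u(x_{S_u})\\[0.12in]
\st & x_{B_v}\in[-1,1]^{B_v},\quad h_j(x_{B_v})=0\ (j\in J_v),
\end{array}\right.
\end{equation}
so that $Q_o=f^*$. They are in general nonconvex and nonsmooth. Decomposition methods such as \cite{LiCui} therefore aim at stationary points.

For two-stage SPs, Zhong, Cui and Nie \cite{ZCN} proposed to replace the recourse functions by polynomial lower approximations, computed with sum-of-squares (SOS) certificates as in Lasserre's treatment of parametric optimization \cite{Las10}. They proved convergence in $\mc{L}^1$, and they gave tightness conditions that make the recourse function itself a polynomial. Their algorithms certify global optimality if they stop with zero gap. Recourse functions are seldom polynomials, but a certificate needs much less. The lower approximations must touch the recourse functions at the optimal states, and they may lose some accuracy elsewhere. We ask whether such polynomials exist, and whether their degree is small enough to give an efficient method.

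Let $\mc{C}_{v,k}$ be the cone of polynomials
\[
\sigma_0+\sum_{i\in B_v}\sigma_i\cdot(1-x_i^2)+\sum_{j\in J_v}a_jh_j,
\]
where the $\sigma_i$ are SOS in $x_{B_v}$, the $a_j$ are polynomials in $x_{B_v}$, and every term has degree at most $2k$. The best bound that polynomial lower approximations give at order $k$ is the value of the semidefinite program
\begin{equation}\label{eq:relax}
\left\{\begin{array}{cl}
\max & p_o\\
\st & f_{c,v}+\sum\limits_{u\in\ch(v)}p_u-p_v\in\mc{C}_{v,k},\quad p_v\in\re[x_{S_v}]_{2k}\quad(v\in\mc{T}).
\end{array}\right.
\end{equation}
For two stages, its constraints are essentially those of the scenario-wise method in \cite{ZCN}. The difference is that all polynomials are optimized together, so no auxiliary measure is needed. We call \eqref{eq:relax} \emph{exact} if it has a feasible solution with $p_o=f^*$.

No efficient method can be expected in the worst case. Del Pia and Khajavirad \cite[Theorem~2]{DK} proved that minimizing a quartic over a box is strongly NP-hard even when the interaction graph is a path. We show that a small amount of randomness in the costs removes this obstacle. A single number $\Gamma\ge2$ measures the size and the conditioning of the data.

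\begin{ass}\label{as:size}
The numbers $n$, $m$, $N\coloneqq|\mc{T}|$ and $\|c\|_\infty$ are at most $\Gamma$. The degree of each $f_v$ and $h_j$, and the sum of the absolute values of its coefficients, are at most $\Gamma$.
\end{ass}

For $\gamma\in(0,1)$, put $A(x)\coloneqq\{i:|x_i|<1-\gamma\}$. We call the constraints \emph{$\gamma$-regular} if every $x\in[-1,1]^n$ with $\|h(x)\|\le\gamma$ satisfies
\begin{equation}\label{eq:reg}
\Big\|\sum_{j=1}^m\nu_j\nabla_{A(x)}h_j(x)\Big\|\ge\gamma\|\nu\|\qquad\forall\,\nu\in\re^m.
\end{equation}
This is the linear independence constraint qualification (LICQ) with a margin. It is preserved when $\gamma$ decreases, and it is vacuous when $m=0$.

\begin{ass}\label{as:reg}
The constraints are $(1/\Gamma)$-regular.
\end{ass}

\begin{ass}\label{as:rand}
The vector $c$ is random. Given its other entries, each $c_i$ has a conditional density that is at most $\Gamma$.
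\end{ass}

Assumption~\ref{as:rand} holds if each cost coefficient is perturbed independently and uniformly in an interval of length $1/\Gamma$. No artificial perturbation is needed if sampling already supplies such randomness. For example, suppose that each $c_i$ is a node probability $\pi_v$ times an independent sampled price with density at most $\varphi$. Then any $\Gamma\ge\varphi/\min_v\pi_v$ will do.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumptions~\ref{as:size}--\ref{as:rand} hold, $K\ne\emptyset$ and $\delta\in(0,1)$. With probability at least $1-\delta$, problem \eqref{eq:SP} has a unique global minimizer $x^*$ and the following statements hold.
\begin{itemize}
\item[(a)] The relaxation \eqref{eq:relax} is exact for every $k\ge(\Gamma/\delta)^C$.
\item[(b)] For these $k$, every optimal solution of the dual moment relaxation has $x^*$ as its vector of first-order moments.
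\item[(c)] A deterministic algorithm, given $\Gamma$, $\delta$ and access to the binary digits of the data, computes $x^*$ and $f^*$ within any $\varepsilon\in(0,1/2)$ in $(\Gamma/\delta)^{O(w)}(\log(1/\varepsilon))^{O(1)}$ bit operations.
\end{itemize}
\end{theorem}

The exponent $C$ does not depend on the number of stages, the number of scenarios, or $w$. At order $\lceil(\Gamma/\delta)^C\rceil$, the program \eqref{eq:relax} has size $(\Gamma/\delta)^{O(w)}$. When the number of stages is bounded, as in \cite{ZCN}, no constraint qualification has to be assumed.

\begin{theorem}\label{thm:stages}
Fix $w$, $T$ and $d$. There is a constant $C'=C'(w,T,d)$ with the following property. Suppose $\mc{T}$ has at most $T$ levels, every $h_j$ has degree at most $d$, and Assumptions~\ref{as:size} and~\ref{as:rand} hold. Replace the equations in \eqref{eq:SP} by $h_j(x)=b_j$. Let the $b_j\in[-\Gamma,\Gamma]$ be independent of each other and of $c$, with densities at most $\Gamma$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$ either the problem is infeasible, or it has a unique global minimizer and (a)--(c) of Theorem~\ref{thm:main} hold with $C'$ in place of the exponents $C$ and $O(w)$.
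\end{theorem}

One attraction of \cite{ZCN} is that the size of an approximate certificate need not depend on the number of scenarios. Exact certificates do not share this feature, so some polynomial dependence on the size of the tree is necessary above.

\begin{theorem}\label{thm:lower}
Let $\xi_1,\dots,\xi_r$ be uniform on $[-1,1]$ and $c_0$ uniform on $[-1/4,1/4]$, all independent. Consider the two-stage SP
\begin{equation}\label{eq:example}
\min_{x\in[-1,1]}\ x^2+c_0x+\frac1r\sum_{i=1}^r\ \min_{y_i\in[-1,1]}(x+\xi_i)y_i .
\end{equation}
It satisfies Assumptions~\ref{as:size}--\ref{as:rand} with $w=2$ and $\Gamma=O(r)$. There is an absolute constant $a>0$ such that, with probability tending to one as $r\to\infty$, relaxation \eqref{eq:relax} is not exact for any $k\le ar/\log r$.
\end{theorem}

We compare these results with earlier work.
\begin{itemize}
\item[(i)] Relaxation \eqref{eq:relax} is a form of the sparse Moment-SOS hierarchy \cite{Las06,WKKM}. Grimm, Netzer and Schweighofer \cite{GNS} split a strictly positive polynomial along the tree by approximating partial minima. Korda, Magron and R\'{\i}os-Zertuche \cite{KMR} made this quantitative and obtained errors that decay like a power of $1/k$. We use the same splitting idea at a zero of the polynomial, where there is no positive margin to absorb the error. Nie, Qu, Tang and Zhang \cite{NQTZ} characterized tightness of the sparse hierarchy by the existence of a suitable splitting. We construct one and bound its degree.
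\item[(ii)] Nie \cite{Nie14}, building on Marshall \cite{Mar}, proved that the dense hierarchy is generically exact at some order. Bounds on the exact order have recently been studied in \cite{Quant}. The dense hierarchy has exponential size when the order grows polynomially in $n$, so efficiency here depends on keeping the certificate sparse.
\item[(iii)] For bounded treewidth, Bienstock and Mu\~noz \cite{BM} gave linear programming approximations of size polynomial in $1/\varepsilon$. Exact algorithms for special sparse classes appear in \cite{DK,Kha}. Theorem~\ref{thm:main} gives zero gap, and its running time is polynomial in $\log(1/\varepsilon)$.
\item[(iv)] Our probabilistic model is that of smoothed analysis \cite{ST}. Beier and V\"ocking \cite{BV} showed that random costs isolate the optimum of a binary problem. For continuous problems, nondegeneracy under generic perturbations is known in qualitative form \cite{SR,DIL}. We need margins that are inverse polynomial in the dimension.
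\end{itemize}
To our knowledge, no exact relaxation of polynomial size was known in the setting of Theorem~\ref{thm:main}, even for box constraints.

Section~\ref{sec:approx} constructs sparse SOS certificates for polynomials with quadratic growth. Section~\ref{sec:exact} adds the constraints and proves a deterministic exactness theorem. Section~\ref{sec:random} shows that random data satisfy its hypotheses. Section~\ref{sec:complexity} treats the running time and the lower bound on the degree.

\section*{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\Omega=[-1,1]^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The space $\re[x_B]_{2k}$ consists of polynomials in the variables $x_B$ of degree at most $2k$. Let $\QM[B]_{2k}$ be the cone of polynomials $\sigma_0+\sum_{i\in B}\sigma_i(1-x_i^2)$, where the $\sigma_i$ are SOS in $x_B$ and every term has degree at most $2k$. We always take $2k\ge\deg f_{c,v}$ for all $v$.

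We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$, and put $U_v\coloneqq\bigcup_{u\preceq v}B_u$. The connectedness condition has two consequences. A variable in $U_v$ that also occurs outside the subtree of $v$ belongs to $S_v$. The sets $U_u\setminus S_u$, for $u\in\ch(v)$, are disjoint from each other and from $B_v$.

A nonnegative quantity is called \emph{moderate} if it is at most $\Gamma^{C}$ for an absolute constant $C$. Sums and products of boundedly many moderate quantities are moderate. A statement about $\Gamma$ can thus be applied again with $\Gamma$ replaced by a moderate number. We use Markov's inequality: on a box with sides of length at least two, $\sup|\partial_iP|\le(\deg P)^2\sup|P|$. In particular, a polynomial of moderate degree and moderate supremum on such a box has moderate derivatives of order at most three.

Let $y=(y_\alpha)$ be indexed by the exponents of degree at most $2k$ that are supported in some $B_v$. For $P=\sum P_\alpha x^\alpha$, put $\langle P,y\rangle=\sum P_\alpha y_\alpha$. The \emph{moment relaxation} minimizes $\langle f_c,y\rangle$ subject to $y_0=1$ and $\langle q,y\rangle\ge0$ for all $q\in\mc{C}_{v,k}$ and all $v$. Nonnegativity on $\QM[B_v]_{2k}$ means that the moment matrix of $y$ on $B_v$, and the localizing matrices of $1-x_i^2$ for $i\in B_v$, are positive semidefinite.

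\section{Lower Approximations That Touch at the Optimum}\label{sec:approx}

\subsection{Recourse bounds and sparse certificates}

We first record the link between \eqref{eq:relax} and sparse SOS representations.

\begin{lemma}\label{lem:equiv}
Every feasible solution of \eqref{eq:relax} satisfies $p_v\le Q_v$ on $[-1,1]^{S_v}$. There is a feasible solution with $p_o=t$ if and only if $f_c-t\in\sum_v\mc{C}_{v,k}$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:recourse} by induction from the leaves. Summing the constraints of \eqref{eq:relax} gives the ``only if'' part. Conversely, let $f_c-t=\sum_vq_v$ with $q_v\in\mc{C}_{v,k}$. Put
\[
p_v\coloneqq\sum_{u\preceq v}(f_{c,u}-q_u)=t-\sum_{u\not\preceq v}(f_{c,u}-q_u).
\]
The two expressions show that $p_v$ involves only $x_{S_v}$. Moreover, $p_o=t$ and $f_{c,v}+\sum_{u\in\ch(v)}p_u-p_v=q_v$.
\end{proof}

\begin{remark}\label{rem:slack}
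Consider an inequality $g(x_{B_v})\ge0$, scaled so that the absolute values of its coefficients sum to at most one. Attach to $v$ a leaf with a new variable $s\in[-1,1]$ and the equation $g-1-s=0$. A random cost on $s$ adds a random multiple of $g$, and a constant, to the objective. The substitution $s=g-1$ turns the generator $1-s^2$ into
\[
g(2-g)=\tfrac12\,g(2-g)^2+\tfrac12(2-g)g^2 .
\]
Here $2-g$ lies in the quadratic module of the box, because each $1\pm x^\alpha$ does. A certificate with slacks therefore yields one in the usual quadratic module of $g$ and the box. Its order grows by a factor $O(\deg g)$.
\end{remark}

\subsection{Splitting along the tree}

The next result distributes quadratic growth among the nodes. Its degree bound is polynomial even for deep trees, because each partial minimum is approximated directly from the original data.

\begin{prop}\label{prop:split}
Let $n,N\le\Gamma$, and let $\kappa,\omega\in[1/\Gamma,1]$. Let $D$ be a box with $\Omega\subseteq D\subseteq[-2,2]^n$ that contains $x^*+[-\omega,\omega]^n$. Let $L=\sum_vL_v$, where each $L_v\in\re[x_{B_v}]$ has degree at most $\Gamma$ and satisfies $|L_v|\le\Gamma$ on $D$. Suppose
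\[
L(x^*)=0,\qquad L(x)\ge\kappa\|x-x^*\|^2\quad\forall x\in D.
\]
Then $L=\sum_vP_v$, where the $P_v\in\re[x_{B_v}]$ have moderate degree and moderate supremum on $D$, and
\[
P_v(x^*)=0,\qquad P_v(x)\ge\frac{\kappa}{4N}\|x_{B_v}-x^*_{B_v}\|^2\quad\forall x\in D.
\]
\end{prop}
\begin{proof}
Use the coordinates $z=x-x^*$. The origin is an interior minimizer, so $\nabla L(0)=0$. Subtracting from each $L_v$ its first-order Taylor polynomial therefore leaves $L$ unchanged. We may thus assume $L_v(0)=0$ and $\nabla L_v(0)=0$. Put
\[
\alpha\coloneqq\frac{\kappa}{2N},\qquad\tilde L_v\coloneqq L_v-\alpha\|z_{B_v}\|^2,
\qquad\mbox{so that}\quad\sum_v\tilde L_v\ge\frac\kappa2\|z\|^2\ \mbox{ on }D.
\]
There is a moderate $\Lambda\ge1$ such that every sum $G$ of some of the $\tilde L_v$ is $\Lambda$-Lipschitz on $D$ and satisfies
\[
|G(z)|\le\Lambda\|z\|^2,\qquad|G(z)-G^{(2)}(z)|\le\Lambda\|z\|^3 .
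\]
Here $G^{(2)}$ is the quadratic part of $G$.

Fix $v$. Write $s=z_{S_v}$, $y=z_{U_v\setminus S_v}$ and $G(s,y)=\sum_{u\preceq v}\tilde L_u$. Define $m_v(s)\coloneqq\min_yG(s,y)$, where $y$ ranges over the corresponding factor of $D$. This function is $\Lambda$-Lipschitz. We have $m_o=0$ and
\begin{equation}\label{eq:bellman}
m_v(z_{S_v})\le\tilde L_v(z_{B_v})+\sum_{u\in\ch(v)}m_u(z_{S_u})\qquad\mbox{on }D.
\end{equation}

\emph{Step 1: $m_v$ is quadratic up to a cubic error.}
Set all variables outside $U_v$ to zero. The terms $\tilde L_u$ with $u\not\preceq v$ then depend only on $s$, and their sum is at most $\Lambda\|s\|^2$. Hence
\begin{equation}\label{eq:coercive}
G(s,y)\ge\frac\kappa2\|y\|^2-\Lambda\|s\|^2,\qquad G(s,0)\le\Lambda\|s\|^2 .
\end{equation}
Since the origin is interior to $D$, scaling shows that $G^{(2)}$ satisfies \eqref{eq:coercive} for all real $s$ and $y$. Thus $q(s)\coloneqq\min_yG^{(2)}(s,y)$, with $y$ unrestricted, is a quadratic form. Both $|m_v(s)|$ and $|q(s)|$ are at most $\Lambda\|s\|^2$. In both minimizations the minimizers satisfy $\|y\|\le\Lambda_1\|s\|$, where $\Lambda_1=2\sqrt{\Lambda/\kappa}$.

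If $\|s\|\le\omega/\Lambda_1$, the minimizer for $G^{(2)}$ is admissible for $G$. Substituting each minimizer into the other problem gives $|m_v(s)-q(s)|\le\Lambda(1+\Lambda_1)^3\|s\|^3$. If $\|s\|>\omega/\Lambda_1$, then $|m_v(s)-q(s)|\le(2\Lambda\Lambda_1/\omega)\|s\|^3$. So, for a moderate $\Lambda_2$,
\begin{equation}\label{eq:cubic}
|m_v(s)-q(s)|\le\Lambda_2\|s\|^3\qquad\mbox{on }D.
\end{equation}

\emph{Step 2: approximation with a quadratic weight.}
Put $\eta=\alpha/(2N)$ and $\theta=\eta/\Lambda_2$, and define
\[
R(s)\coloneqq\frac{m_v(s)-q(s)}{\|s\|^2+\theta^2}.
\]
This function has a moderate supremum and a moderate Lipschitz constant $\Lambda_3$. By \eqref{eq:cubic},
\[
\big|m_v(s)-q(s)-\|s\|^2R(s)\big|\le\frac{\Lambda_2\|s\|^3\theta^2}{\|s\|^2+\theta^2}\le\frac\eta2\|s\|^2 .
\]
Let $R_l$ be the tensor Bernstein polynomial of $R$ of degree $l$ in each variable. The sides of $D$ have length at most four, so $|R-R_l|\le2\Lambda_3\sqrt{n/l}$. This is at most $\eta/2$ for a moderate $l$. The polynomial $\tilde p_v\coloneqq q+\|s\|^2R_l$ has moderate degree and supremum, and
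\begin{equation}\label{eq:weighted}
|\tilde p_v(s)-m_v(s)|\le\eta\|s\|^2\qquad\mbox{on }D.
\end{equation}
If $S_v=\emptyset$, then $m_v=0$ and we take $\tilde p_v=0$.

\emph{Step 3: the splitting.}
Let $P_v\coloneqq L_v+\sum_{u\in\ch(v)}\tilde p_u-\tilde p_v$. These polynomials sum to $L$ and vanish at the origin. By \eqref{eq:bellman} and \eqref{eq:weighted},
\[
P_v\ge(\alpha-N\eta)\|z_{B_v}\|^2=\frac{\kappa}{4N}\|z_{B_v}\|^2 .\qedhere
\]
\end{proof}

\subsection{SOS representations at a single node}

We next certify each $P_v$. The proof writes it as a quadratic form with a positive definite polynomial matrix, and then takes an approximate square root. The remainder is absorbed through its Chebyshev coefficients, a device used for scalar polynomials by Gribling, de Klerk and Vera \cite{GKV}.

\begin{prop}\label{prop:sos}
Let $|B|\le\Gamma$, $\beta\in[1/\Gamma,1]$ and $x^*\in[-1,1]^B$. Let $P\in\re[x_B]$ have degree at most $\Gamma$. Suppose that $P(x^*)=0$, $\nabla P(x^*)=0$, $\nabla^2P(x^*)\succeq2\beta I$, and
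\[
\beta\|x-x^*\|^2\le P(x)\le\Gamma\qquad\forall x\in[-1,1]^B .
\]
Then $P\in\QM[B]_{2k}$ for a moderate $k$.
\end{prop}
\begin{proof}
Let $z=x-x^*$ and $H_0(x)\coloneqq\int_0^1(1-t)\nabla^2P(x^*+tz)\,{\tt d}t$. Then $P=z^TH_0z$ and $H_0(x^*)\succeq\beta I$. On the cube, $\|H_0(x)\|\le\Lambda$ and $\|H_0(x)-H_0(x^*)\|\le\Lambda\|z\|$ for a moderate $\Lambda$. Put
\[
r_0\coloneqq\frac{\beta}{2\Lambda},\qquad M\coloneqq\frac{2\Lambda^2/\beta+\Lambda+\beta/2}{r_0^2},\qquad H\coloneqq H_0+M(\|z\|^2I-zz^T).
\]
The added matrix is positive semidefinite and annihilates $z$, so $P=z^THz$.

We claim that $H\succeq(\beta/2)I$ on the cube. For $\|z\|\le r_0$, this already holds for $H_0$. For $\|z\|>r_0$, split a vector $a$ into a part $a_1$ parallel to $z$ and a part $a_2$ orthogonal to $z$. The growth of $P$ gives $a_1^TH_0a_1\ge\beta\|a_1\|^2$. Therefore
\[
a^THa\ge\beta\|a_1\|^2-2\Lambda\|a_1\|\|a_2\|+(Mr_0^2-\Lambda)\|a_2\|^2\ge\frac\beta2\|a\|^2 .
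\]

Let $H_1\coloneqq H-(\beta/4)I$. On the cube, its spectrum lies in $[\beta/4,U]$ for a moderate $U$. Let $d_1$ be its degree. Define the symmetric polynomial matrices
\[
S\coloneqq\sqrt U\sum_{j=0}^l\binom{1/2}{j}\Big(\frac{H_1}{U}-I\Big)^j,\qquad E\coloneqq H_1-S^2 .
\]
The numbers $(-1)^j\binom{1/2}{j}$ with $j\ge1$ are negative and sum to $-1$. Hence $\sqrt{H_1}\preceq S\preceq\sqrt UI$ and $\|S-\sqrt{H_1}\|\le\sqrt U(1-\beta/(4U))^l$. It follows that $\|E\|\le2Ue^{-l\beta/(4U)}$ on the cube.

Expand $E=\sum_\alpha E_\alpha\cheb_\alpha$ in the products $\cheb_\alpha=\prod_i\cheb_{\alpha_i}(x_i)$ of Chebyshev polynomials. There are at most $(2ld_1+1)^{|B|}$ terms. Orthogonality gives $\|E_\alpha\|\le2^{|B|}\sup\|E\|$. Thus
\[
\sum_\alpha\|E_\alpha\|\le(4ld_1+2)^{|B|}\cdot2Ue^{-l\beta/(4U)}\le\frac\beta4
\]
for a moderate $l$. Now
\[
P=\|Sz\|^2+\Big(\frac\beta4-\sum_\alpha\|E_\alpha\|\Big)\|z\|^2+\sum_\alpha\sum_\pm\frac{1\pm\cheb_\alpha}{2}\;z^T\big(\|E_\alpha\|I\pm E_\alpha\big)z .
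\]
Each quadratic form in the last sum is SOS. Finally, $1\pm\cheb_\alpha\in\QM[B]_{2|\alpha|}$. Indeed, with $\mathsf{U}_j$ the Chebyshev polynomials of the second kind and $\mathsf{U}_{-1}=0$,
\[
1\pm\cheb_\alpha=\tfrac12(1\pm\cheb_\alpha)^2+\tfrac12\sum_i(1-x_i^2)\,\mathsf{U}_{\alpha_i-1}(x_i)^2\prod_{j<i}\cheb_{\alpha_j}(x_j)^2 .
\]
All the degrees involved are moderate.
\end{proof}

\section{Conditions for Exact Lower Bounds}\label{sec:exact}

In this section $c$ is fixed. Assumptions~\ref{as:size} and~\ref{as:reg} are in force, and $\gamma=1/\Gamma$.

\subsection{Regular constraints}

\begin{example}
Assumption~\ref{as:reg} allows controlled dynamics with any horizon. Let the equations at $v$ be $s_v=\Phi_v(s_{\mathrm{parent}(v)},u_v)$, with states $s_v$ and controls $u_v$ in the box. Suppose that $\|\Phi_v\|_\infty\le1/2$ on the box, and that the Jacobian of $\Phi_v$ in the state has norm at most one. For $\gamma<1/4$, all state variables belong to $A(x)$ whenever $\|h(x)\|\le\gamma$. The Jacobian of $h$ in the states is block triangular, and every block of its inverse has norm at most one. The inverse thus has norm at most $N$, and the constraints are $1/(N+4)$-regular.
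\end{example}

\begin{lemma}\label{lem:restore}
There is $\eta_0>0$, with $1/\eta_0$ moderate, for which the following holds. If $x\in\Omega$ and $\|h(x)\|\le\eta_0$, then some $x'\in K$ differs from $x$ only in the coordinates $A(x)$ and satisfies $\|x'-x\|\le2\|h(x)\|/\gamma$.
\end{lemma}
\begin{proof}
Let $\Lambda\ge1$ be a moderate Lipschitz constant for the Jacobian $Dh$ on $\Omega$, and put $\eta_0=\gamma^2/(4\Lambda)$. By \eqref{eq:reg}, the matrix $Dh(x)$ has a right inverse $J$ with $\|J\|\le1/\gamma$ whose rows outside $A(x)$ vanish. On the ball $\|u\|\le2\|h(x)\|$ we have $\|Ju\|\le\gamma$, so $x+Ju\in\Omega$. On this ball, the derivative of $u\mapsto u-h(x+Ju)$ has norm at most $2\Lambda\eta_0/\gamma^2=1/2$. The map is therefore a contraction of the ball into itself. Its fixed point $u$ gives $x'=x+Ju$.
\end{proof}

Let $x^*$ be a global minimizer, and put $I^*\coloneqq\{i:|x_i^*|=1\}$. Since LICQ holds, there is a multiplier $\mu\in\re^m$ such that the Lagrangian $\mc{L}\coloneqq f_c-\mu^Th$ satisfies
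\begin{equation}\label{eq:kkt}
\partial_i\mc{L}(x^*)=0\quad(i\notin I^*),\qquad\lambda_i\coloneqq-x_i^*\,\partial_i\mc{L}(x^*)\ge0\quad(i\in I^*).
\end{equation}
By \eqref{eq:reg}, the equations with $i\in A(x^*)$ determine $\mu$, and $\|\mu\|\le\|\nabla f_c(x^*)\|/\gamma$. So $\|\mu\|$ and the $\lambda_i$ are moderate.

\begin{definition}
A global minimizer $x^*$ is \emph{$\tau$-nondegenerate} if
\begin{itemize}
\item[(N1)] $f_c(x)\ge f^*+\tau\|x-x^*\|^2$ for all $x\in K$;
\item[(N2)] $\lambda_i\ge\tau$ for all $i\in I^*$;
\item[(N3)] $|x_i^*|\le1-\tau$ for all $i\notin I^*$.
\end{itemize}
\end{definition}

\subsection{A deterministic exactness theorem}

\begin{theorem}\label{thm:det}
Suppose Assumptions~\ref{as:size} and~\ref{as:reg} hold and $x^*$ is $\tau$-nondegenerate with $\tau=1/\Gamma$. Then there are positive numbers $k$, $\rho$, $\kappa$, with $k$, $\rho$ and $1/\kappa$ moderate, and polynomials $q_v\in\QM[B_v]_{2k}$ such that
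\begin{equation}\label{eq:cert}
f_c-f^*-\kappa\|x-x^*\|^2=\sum_vq_v+\sum_{j=1}^m(\mu_j-\rho h_j)h_j .
\end{equation}
In particular, \eqref{eq:relax} is exact at a moderate order.
\end{theorem}

We prove the theorem by removing first the equations and then the active bounds. The first step is a quantitative form of exactness of the augmented Lagrangian \cite{Roc}. Throughout, $z=x-x^*$.

\begin{lemma}\label{lem:AL}
Under the hypotheses of Theorem~\ref{thm:det}, there is a moderate $\rho$ such that $F\coloneqq\mc{L}-f^*+\rho\|h\|^2$ satisfies $F\ge(\tau/4)\|z\|^2$ on $\Omega$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a moderate bound for $|\mc{L}-f^*|$, $\|\nabla\mc{L}\|$ and $\|\nabla^2\mc{L}\|$ on $\Omega$. If $\|h(x)\|>\eta_0$, the inequality holds as soon as $\rho\eta_0^2\ge\Lambda+n\tau$.

Otherwise, take $x'$ from Lemma~\ref{lem:restore} and put $u=x'-x$. Let $i\in A(x)$, and let $\tilde x$ lie on the segment from $x$ to $x'$. If $i\notin I^*$, then \eqref{eq:kkt} gives $|\partial_i\mc{L}(\tilde x)|\le\Lambda(\|z\|+\|u\|)$. If $i\in I^*$, then $\|z\|\ge\gamma$, so $|\partial_i\mc{L}(\tilde x)|\le\Lambda\|z\|/\gamma$. With $\Lambda_1=\sqrt n\Lambda/\gamma$, we obtain
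\[
|\mc{L}(x)-\mc{L}(x')|\le\Lambda_1(\|z\|+\|u\|)\|u\| .
\]
By (N1), $\mc{L}(x')-f^*\ge\tau\|z+u\|^2\ge(\tau/2)\|z\|^2-\tau\|u\|^2$. Hence
\[
\mc{L}(x)-f^*\ge\frac\tau4\|z\|^2-\Big(\tau+\Lambda_1+\frac{\Lambda_1^2}{\tau}\Big)\|u\|^2 .
\]
Since $\|u\|\le2\|h(x)\|/\gamma$, a moderate $\rho$ compensates for the last term.
\end{proof}

For $i\in I^*$, put $\zeta_i\coloneqq1-x_i^*x_i$, so that $\zeta_i^2=z_i^2$. For a positive integer $l$, let $\psi(\zeta)\coloneqq\zeta(1-\zeta/2)^{2l}$. Let $D$ be the box obtained from $\Omega$ by extending the $i$th side by $1/l$ beyond $x_i^*$, for each $i\in I^*$.

\begin{lemma}\label{lem:bounds}
Under the hypotheses of Theorem~\ref{thm:det}, there is a moderate $l\ge\Gamma$ such that $L\coloneqq F-\sum_{i\in I^*}\lambda_i\psi(\zeta_i)$ satisfies $L\ge(\tau/16)\|z\|^2$ on $D$.
\end{lemma}
\begin{proof}
Put $\kappa_0=\tau/4$. The polynomial $F$ has degree at most $2\Gamma$, and the sum of the absolute values of its coefficients is moderate. Its derivatives of order at most three are therefore moderate on $\Omega^+\coloneqq[-1-1/\Gamma,1+1/\Gamma]^n\supseteq D$. By \eqref{eq:kkt}, there are a symmetric matrix $H$ and a moderate $\Lambda\ge1$, independent of $l$, such that
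\[
\Big|F-\sum_{i\in I^*}\lambda_i\zeta_i-z^THz\Big|\le\Lambda\|z\|^3\ \mbox{ on }\Omega^+,\qquad\|H\|\le\Lambda,\qquad\lambda_i\le\Lambda .
\]
We also choose $\Lambda$ so that $F-\kappa_0\|z\|^2$ is $\Lambda$-Lipschitz on $\Omega^+$.

The coordinates outside $I^*$ can move in both directions within $\Omega$. Lemma~\ref{lem:AL} thus gives $z^THz\ge\kappa_0\|z\|^2$ whenever $z_{I^*}=0$. With $M=2\Lambda^2/\kappa_0+\Lambda+\kappa_0/2$, it follows that
\begin{equation}\label{eq:finsler}
z^THz+M\|z_{I^*}\|^2\ge\frac{\kappa_0}2\|z\|^2\qquad\forall z\in\re^n .
\end{equation}
Set $r_0\coloneqq\min\{\kappa_0/(4\Lambda),\ \tau/(2M)\}$. Choose a moderate $l\ge\max\{\Gamma,1/r_0\}$ with $2n\Lambda/l\le\kappa_0r_0^2/2$.

For $0\le\zeta\le2$, we have $0\le\psi(\zeta)\le\zeta e^{-l\zeta}\le\zeta/(1+l\zeta)$. For $\zeta<0$, we have $\psi(\zeta)<0$ and $\zeta-\psi(\zeta)\ge l\zeta^2$. Consequently,
\[
\psi(\zeta)\le\frac1l\quad(\zeta\le2),\qquad\zeta-\psi(\zeta)\ge\frac{\zeta^2}{2r_0}\quad(|\zeta|\le r_0).
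\]
Suppose $\|z\|\le r_0$. By (N2), $\lambda_i(\zeta_i-\psi(\zeta_i))\ge Mz_i^2$. Then \eqref{eq:finsler} gives
\[
L\ge\frac{\kappa_0}2\|z\|^2-\Lambda\|z\|^3\ge\frac{\kappa_0}4\|z\|^2 .
\]
Suppose $\|z\|>r_0$. The point $x\in D$ is within distance $\sqrt n/l$ of $\Omega$, so $F\ge\kappa_0\|z\|^2-\sqrt n\Lambda/l$. Hence $L\ge\kappa_0\|z\|^2-2n\Lambda/l\ge(\kappa_0/2)\|z\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\kappa=\tau/32$. By Lemma~\ref{lem:bounds}, the polynomial $L-\kappa\|z\|^2$ vanishes at $x^*$ and is at least $\kappa\|z\|^2$ on $D$. It is a sum of polynomials in the groups $x_{B_v}$. These have moderate degree and moderate supremum on $D$, because $|\psi|\le3$ on $[-1/l,2]$. By (N3) and $l\ge1/\tau$, the box $D$ contains $x^*+[-1/l,1/l]^n$.

Proposition~\ref{prop:split} now gives $L-\kappa\|z\|^2=\sum_vP_v$. Each $P_v$ vanishes at $x^*$ and grows quadratically in a full neighborhood of it. Its gradient at $x^*$ is thus zero, and its Hessian has the lower bound required in Proposition~\ref{prop:sos}. Hence $P_v\in\QM[B_v]_{2k}$ for a moderate $k$.

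Since $\zeta_i=\frac12\zeta_i^2+\frac12(1-x_i^2)$, we also have $\psi(\zeta_i)\in\QM[\{i\}]_{2l+2}$. The identity
\[
f_c-f^*=L+\sum_{i\in I^*}\lambda_i\psi(\zeta_i)+\sum_j(\mu_j-\rho h_j)h_j
\]
then yields \eqref{eq:cert}. Finally, $\kappa\|x-x^*\|^2$ is a sum of univariate squares, and Lemma~\ref{lem:equiv} gives exactness.
\end{proof}

\section{Exactness for Random Data}\label{sec:random}

\subsection{Random costs}

The problem can have exponentially many local minimizers, so a union bound over them is of no use. As in the isolation argument of \cite{BV}, we vary one cost coefficient at a time and follow only the global minimizer. The events below are semialgebraic, hence measurable.

\begin{theorem}\label{thm:nondeg}
Suppose Assumptions~\ref{as:size}--\ref{as:rand} hold and $K\ne\emptyset$. There is a moderate $\Lambda_*$ such that, for every $\tau>0$, problem \eqref{eq:SP} has a $\tau$-nondegenerate global minimizer with probability at least $1-\Lambda_*\tau$.
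\end{theorem}
\begin{proof}
By enlarging $\Lambda_*$, we may assume that $\tau$ is smaller than the inverse of any prescribed moderate number. Fix $i$ and condition on all entries of $c$ other than $c_i$. We bound the Lebesgue measure of three exceptional sets of values of $c_i$.

\emph{Condition (N1).}
Let $V(t)$ be the optimal value when $c_i=t$. This function is concave on $\re$, with slopes in $[-1,1]$. So $\nu\coloneqq-V''$ is a positive measure of mass at most two. Let $M=1/(2n\tau)$. By the weak type $(1,1)$ maximal inequality, every $t$ outside a set of measure $12/M$ satisfies
\[
\nu([t-u,t+u])\le Mu\qquad\forall u>0 .
\]
At such a point, $V$ is differentiable, and $V'(t)=x_i^*$ for every minimizer $x^*$. Moreover, for all $x\in K$ and $u\in\re$,
\[
f_c(x)+ux_i\ge V(t+u)\ge V(t)+ux_i^*-\frac M2u^2 .
\]
The choice $u=(x_i^*-x_i)/M$ gives $f_c(x)-f^*\ge n\tau(x_i-x_i^*)^2$. If this holds for every $i$, averaging over $i$ gives (N1). In particular, the minimizer is then unique.

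\emph{Condition (N2).}
Fix $s\in\{-1,1\}$. Consider the values of $c_i$ for which the minimizer $x^*$ is unique and has $x_i^*=s$. For each of them, $x^*$ is the unique minimizer over $K\cap\{x_i=s\}$. Changing $c_i$ changes the objective on this set by a constant. Hence $x^*$ is the same for all these values. So is $\mu$, because it is determined by the equations in \eqref{eq:kkt} indexed by $A(x^*)$, and $i\notin A(x^*)$. Therefore $\lambda_i$ equals $-sc_i$ plus a constant. The values with $0\le\lambda_i<\tau$ lie in an interval of length $\tau$.

\emph{Condition (N3).}
Let $c$ and $c'$ be two cost vectors in $[-\Gamma,\Gamma]^n$ that differ only in entry $i$, with $\Delta\coloneqq c_i'-c_i>0$. Suppose they have minimizers $x$ and $x'$ with $x_i,x_i'\in(1-\tau,1)$. Let $\tilde x$ be $x$ with its $i$th entry replaced by $1-2\tau$. For small $\tau$, we have $\|h(\tilde x)\|\le\eta_0$ and $i\notin A(\tilde x)$. Lemma~\ref{lem:restore} gives $y\in K$ with $y_i=1-2\tau$ and $\|y-x\|/\tau$ moderate.

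The vector $y-x$ is supported on coordinates in which $x$ is not at a bound. Let $\mc{L}$ be the Lagrangian for $c$ and $x$. By \eqref{eq:kkt}, $\nabla\mc{L}(x)^T(y-x)=0$. Thus, for a moderate $\Lambda$,
\[
f_c(y)-f_c(x)=\mc{L}(y)-\mc{L}(x)\le\Lambda\tau^2 .
\]
On the other hand, the optimality of $x'$ and of $x$ gives
\[
f_c(y)+\Delta(1-2\tau)\ge f_c(x')+\Delta x_i'\ge f_c(x)+\Delta(1-\tau).
\]
Hence $\Delta\le\Lambda\tau$. The values of $c_i$ that admit a minimizer with $x_i\in(1-\tau,1)$ therefore form a set of diameter at most $\Lambda\tau$. The same argument applies at the bound $-1$.

Multiply these measures by the density bound $\Gamma$ and sum over $i$. The probability of failure is at most $n\Gamma(24n+2+2\Lambda)\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Apply Theorem~\ref{thm:nondeg} with $\tau=\delta/\Lambda_*$. Then apply Theorem~\ref{thm:det} with $\Gamma$ replaced by $\max\{\Gamma,1/\tau\}$. This gives (a).

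The moment vector of $x^*$ is feasible for the moment relaxation and has value $f^*$. Let $y$ be any feasible vector, and let $\hat x$ be its vector of first-order moments. Since $\langle(x_i-\hat x_i)^2,y\rangle\ge0$, we have $\langle(x_i-x_i^*)^2,y\rangle\ge(\hat x_i-x_i^*)^2$. By \eqref{eq:cert},
\[
\langle f_c,y\rangle\ge f^*+\kappa\|\hat x-x^*\|^2 .
\]
This proves (b).
\end{proof}

\subsection{A special case: a bounded number of stages}

We show that random right-hand sides make the constraints regular when the tree has at most $T$ levels. The key point is that a failure of regularity is then witnessed by boundedly many constraints.

\begin{lemma}\label{lem:cara}
Suppose $\mc{T}$ has at most $T$ levels. Let $g_j\in\re^n$ be supported in $B_v$ for $j\in J_v$, and write $W(\nu)=\sum_j\nu_jg_j$. For every $\nu\in\re^m$, there is $\nu'$ with at most $(w+2)^T$ nonzero entries such that $\|\nu'\|_1=\|\nu\|_1$ and $\|W(\nu')\|_1=\|W(\nu)\|_1$.
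\end{lemma}
\begin{proof}
We prove the following claim by induction on the number $t$ of levels in the subtree of $v$. A vector $\nu$ supported on the constraints of this subtree can be replaced by one with at most $(w+2)^t$ nonzero entries, within the same support, while preserving
\[
\|\nu\|_1,\qquad\|W(\nu)_{U_v\setminus S_v}\|_1,\qquad W(\nu)_{S_v}.
\]
Split $\nu$ into parts, one for each constraint in $J_v$ and one for each child subtree. Reduce the parts of the second kind by induction. To each part $\pi$ assign the vector
\[
\big(\|\pi\|_1,\ \|W(\pi)_{U_v\setminus B_v}\|_1,\ W(\pi)_{B_v}\big)\in\re^{|B_v|+2}.
\]
The reductions do not change these vectors. Different parts have disjoint supports, and so do their vectors $W(\pi)_{U_v\setminus B_v}$. The assignment therefore respects nonnegative linear combinations of parts. By Carath\'eodory's theorem for cones, a nonnegative combination of at most $w+2$ parts has the same assigned vector as $\nu$. This vector determines the three quantities in the claim. At the root, the claim is the lemma.
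\end{proof}

The next lemma is a case of Yomdin's quantitative Sard theorem \cite{Yom,YC}. We recall its short proof.

\begin{lemma}\label{lem:sard}
Let $G:[-1,1]^a\to\re^s$ be a polynomial map of degree at most $d$ with $\|DG\|\le\Lambda$, and let $0<\theta\le1$. Let $Z$ be the set of $x$ such that $\|DG(x)^T\nu\|\le\theta$ for some unit vector $\nu$. Then $G(Z)+[-\theta,\theta]^s$ has volume at most $C(a,s,d)(\Lambda+1)^{s-1}\theta$.
\end{lemma}
\begin{proof}
This set is the image of $Z\times[-1,1]^s$ under $\tilde G(x,u)=G(x)+\theta u$. On that domain, the product of the $s$ singular values of $D\tilde G$ is at most $\sqrt2\,\theta(\Lambda+1)^{s-1}$. Semialgebraic choice \cite[Chapter~6]{vdD} gives a subset $Z'$ of the domain that $\tilde G$ maps bijectively onto the image. It can be chosen in a semialgebraic family that depends only on $a$, $s$ and $d$. We have $\dim Z'\le s$. In a semialgebraic family of subsets of a fixed cube, the members of dimension at most $s$ have uniformly bounded $s$-dimensional measure, by the Cauchy--Crofton formula \cite{YC}. The area formula completes the proof.
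\end{proof}

\begin{prop}\label{prop:regular}
In the setting of Theorem~\ref{thm:stages}, there is $C_1=C_1(w,T,d)$ such that the constraints $h(x)-b=0$ fail to be $\gamma$-regular with probability at most $\Gamma^{C_1}\gamma$.
\end{prop}
\begin{proof}
All constants in this proof depend only on $w$, $T$ and $d$. Put $s_0=(w+2)^T$. Suppose \eqref{eq:reg} fails at a point $x\in\Omega$ with $\|h(x)-b\|\le\gamma$. Let $g_j$ be $\nabla h_j(x)$ with its entries outside $A(x)$ set to zero. Then some unit vector $\nu$ has $\|\nu\|_1\ge1$ and $\|W(\nu)\|_1\le\sqrt n\gamma$. By Lemma~\ref{lem:cara} and normalization, there is a unit vector $\nu'$, with support $J$ of size at most $s_0$, such that $\|W(\nu')\|\le\sqrt{ns_0}\,\gamma$.

The constraints in $J$ involve a set $Y$ of at most $ws_0$ variables. Move each coordinate in $Y\setminus A(x)$ to its nearest bound, which changes it by at most $\gamma$. This gives a point $\tilde x$ on the face of $[-1,1]^Y$ whose free coordinates are $Y\cap A(x)$. Let $G$ be the restriction of $h_J$ to this face. For a constant $C_2$ and $\theta=\Gamma^{C_2}\gamma$, we have
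\[
\|G(\tilde x)-b_J\|\le\theta,\qquad\|DG(\tilde x)^T\nu'\|\le\theta .
\]
We may assume $\theta\le1$, since the assertion is otherwise trivial for $C_1\ge C_2$. So $b_J$ belongs to the set in Lemma~\ref{lem:sard}.

The density of $b_J$ is at most $\Gamma^{s_0}$. There are at most $(m+1)^{s_0}$ sets $J$, and at most $3^{ws_0}$ faces for each of them. Lemma~\ref{lem:sard} and a union bound give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Take $\gamma=\delta/(2\Gamma^{C_1})$. By Proposition~\ref{prop:regular}, the constraints are $\gamma$-regular with probability at least $1-\delta/2$. Condition on such a vector $b$. If the problem is feasible, apply Theorem~\ref{thm:main} with $\max\{2\Gamma,1/\gamma\}$ in place of $\Gamma$ and $\delta/2$ in place of $\delta$.
\end{proof}

\section{Complexity of the Moment-SOS Relaxations}\label{sec:complexity}

\subsection{Solving the relaxation}

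A semidefinite program of small size need not have solutions of small bit length. We therefore bound the certificate \eqref{eq:cert} before applying the ellipsoid method.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We work on the event used for (a) and (b). In this proof, ``moderate'' refers to powers of $\Gamma/\delta$.

The terms $\sigma_0$ and $\sigma_i(1-x_i^2)$ in the polynomials $q_v$ of \eqref{eq:cert} are nonnegative on $\Omega$. Their sum over all nodes is moderate on $\Omega$. Hence each SOS multiplier is moderate on $[-1/2,1/2]^{B_v}$. It is a sum of at most $(k+1)^w$ squares of polynomials of degree at most $k$. By Lagrange interpolation on a uniform grid, the coefficients of these polynomials are at most $2^{O(kw)}$ times a moderate number. So there is $R$, with $\log R$ moderate, that bounds $\|\mu\|_1+m\rho$ plus the total trace of Gram matrices of all the multipliers.

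For $\eta>0$, let $Y_\eta$ be the set of vectors $y$ with $y_0=1$ such that
\begin{itemize}
\item $|y_\alpha|\le2+\eta$ for all $\alpha$;
\item $|\langle h_j,y\rangle|\le\eta$ and $|\langle h_j^2,y\rangle|\le\eta$ for all $j$;
\item all the moment and localizing matrices are $\succeq-\eta I$.
\end{itemize}
Let $\eta\le1$ and $y\in Y_\eta$, and let $\hat x$ be the vector of first-order moments of $y$. The moment matrices give $\langle(x_i-\hat x_i)^2,y\rangle\ge-10\eta$. Applying $y$ to \eqref{eq:cert}, we obtain
\begin{equation}\label{eq:robust}
\langle f_c,y\rangle\ge f^*+\kappa\|\hat x-x^*\|^2-\eta(R+10n\kappa).
\end{equation}

The dimension of $y$ is at most $N(2k+1)^w=(\Gamma/\delta)^{O(w)}$. Round the data finely enough that the set $\tilde Y$ defined by the rounded data, with tolerance $\eta$, satisfies $Y_{\eta/2}\subseteq\tilde Y\subseteq Y_{2\eta}$. The set $\tilde Y$ is bounded and has a polynomial-time separation oracle. In the hyperplane $y_0=1$, it contains a ball of radius $\eta(\Gamma/\delta)^{-O(w)}$ around the moment vector of $x^*$.

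Weak optimization over a convex body with a known outer radius and a separation oracle takes polynomial time \cite[Corollary~4.2.7]{GLS}. It returns $y\in Y_{3\eta}$ with $\langle f_c,y\rangle\le f^*+\eta$. By \eqref{eq:robust}, applied with $3\eta$, both $\|\hat x-x^*\|$ and $|\langle f_c,y\rangle-f^*|$ are then at most $\varepsilon/2$ for a choice of $\eta$ with
\[
\log(1/\eta)\le(\Gamma/\delta)^{O(1)}+O(\log(1/\varepsilon)).
\]
The algorithm outputs $\hat x$ and a rounding of $\langle f_c,y\rangle$. Its running time is as claimed.
\end{proof}

\subsection{The degree must grow with the number of scenarios}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are no equations, and the linear cost $\xi_i/r$ of $y_i$ has density $r/2$. So the assumptions hold with $\Gamma=O(r)$. The recourse functions are $Q_i(x)=-|x+\xi_i|/r$.

With probability tending to one, the following two facts hold. First, all minimizers lie in $[-1/2,1/2]$, because the first-stage objective converges uniformly to $x^2/2+c_0x-1/2$. Second, every subinterval of $[-1,1]$ of length $s\ge s_0\coloneqq C_0(\log r)/r$ contains at least $rs/4$ of the points $-\xi_i$. For a large absolute constant $C_0$, this follows from the Chernoff bound and a union bound over a grid.

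Fix a minimizer $x^*$ and put $z=x-x^*$. The kinks of the $Q_i$ are concave, so $x^*$ is not one of them. Let $\ell_i\ge Q_i$ be the affine function that agrees with $Q_i$ near $x^*$. Stationarity gives
\[
x^2+c_0x+\sum_i\ell_i(x)=f^*+z^2 .
\]
Suppose \eqref{eq:relax} is exact at order $k$. Then there are polynomials $p_i\le Q_i$ of degree at most $2k$ with $x^2+c_0x+\sum_ip_i\ge f^*$ on $[-1,1]$. Hence $\ell_i-p_i\ge0$ and $\sum_i(\ell_i-p_i)\le z^2$. It follows that $\ell_i-p_i=z^2a_i$ for polynomials $a_i$ with
\begin{equation}\label{eq:budget}
a_i\ge0,\qquad\sum_ia_i\le1\qquad\mbox{on }[-1,1].
\end{equation}

Let $s_j=2^js_0$ for $j=1,\dots,33$, and take $r$ so large that $s_{33}\le1/8$. Let $A_j$ be the sum of the $a_i$ over the indices with $-\xi_i-x^*\in(s_j/2,s_j]$. There are at least $rs_j/8$ such indices. For each of them, at $z=2s_j$,
\[
z^2a_i\ge\ell_i-Q_i=\frac2r\,(x+\xi_i)\ge\frac{2s_j}{r}.
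\]
Therefore $A_j(x^*+2s_j)\ge1/16$.

Since $0\le A_j\le1$ on $[-1,1]$, Bernstein's inequality gives $|A_j'|\le4k$ on $[-3/4,3/4]$. If $k\le1/(256s_{33})$, then $A_j(x^*)\ge1/16-8ks_j\ge1/32$ for all $33$ values of $j$. The corresponding groups of indices are disjoint, so this contradicts \eqref{eq:budget}. Thus $k>ar/\log r$ with $a=1/(2^{41}C_0)$.
\end{proof}

The restriction to finitely many scenarios is also essential. Replace the average in \eqref{eq:example} by the expectation over a uniform $\xi$. An exact lower approximation $p(x,\xi)$ would have to satisfy $p(x^*,\xi)=-|x^*+\xi|$ for almost every $\xi\in[-1,1]$. No polynomial does so.

\section{Conclusions}

Polynomial lower approximations can certify global optimality exactly, even when the recourse functions are not polynomials. On a finite scenario tree with regular constraints and random linear costs, polynomial degree suffices with high probability, for any number of stages. When each node carries boundedly many variables, one semidefinite program of polynomial size then gives both the optimal value and the minimizer.

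These statements concern the instance with the realized random data, not an unperturbed instance nearby. The exponent $C$ has not been optimized, and we make no claim about practical performance. Two questions remain. The first is the smallest exponent of the number of scenarios in the exact order, which is at least one by Theorem~\ref{thm:lower}. The second is how far Assumption~\ref{as:reg} can be weakened when the number of stages is unbounded.

\end{document}
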